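# STRONG INCONSISTENCY IN BAYESIAN EXTREME VALUE ANALYSES USING UNIFORM PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Independent uniform priors give a proper posterior for the Generalized Pareto (GP) and Generalized extreme value (GEV) distributions once there are three and four observations respectively, and they are used in place of diffuse proper priors. We ask whether proper priors can approximate these posteriors, on average over the data that they predict. We show that they cannot, for any sample size. In each model there is an explicit event that has one probability for every parameter value and a smaller posterior probability for every sample. With $n$ observations, the distance to the nearest proper Bayesian analysis is asymptotically $(2\pi n)^{-1/2}$ in the GP case and $\{3/(\pi^3n)\}^{1/2}$ in the GEV case. There is also a bounded bet on the next observation that the predictive distribution always values at $1/n$, but which is worth $1/(n+1)$ under every exchangeable law without ties. Finally, we give a necessary and sufficient condition on the prior for the shape parameter for approximation by proper priors to be possible.

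## 1. Introduction

The two basic models of extreme value analysis are the GP distribution for excesses of a threshold and the GEV distribution for block maxima. Their distribution functions are
$$F_{GP}(z)=1-(1+\xi z/\sigma)_+^{-1/\xi},\qquad F_{GEV}(y)=\exp\left\{-[1+\xi(y-\mu)/\sigma]_+^{-1/\xi}\right\},$$
where $z>0$, $\sigma>0$ and $\mu,\xi\in\mathbb R$. Expressions at $\xi=0$ are defined by continuity. Without expert information, Bayesian analyses of either model often use an improper prior of the form
$$\pi(\xi)/\sigma. \tag{1.1}$$
The Jeffreys and maximal data information (MDI) priors studied by Northrop and Attalides (2016) have this form. So does the *uniform prior*, $\pi(\xi)=1$, proposed for the GP distribution by Pickands (1994).

Work on the validity of these priors has concentrated on posterior propriety. Castellanos and Cabras (2007) establish it for the GP Jeffreys prior. Northrop and Attalides (2016) show that the MDI priors and the GEV Jeffreys prior never give a proper posterior unless truncated, while the uniform prior does so with three excesses or four maxima. They conclude that the uniform prior may stand in for diffuse normal priors. Zhang and Shaby (2023) study propriety for ordered reference priors in the GEV model, and Moins et al. (2023) do so for priors in the Poisson process model. Zhang and Shaby (2021) prove asymptotic normality of the GEV posterior when $\xi>-1/2$, and Northrop et al. (2017) compare the predictive performance of GP priors by simulation.

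A proper posterior can nevertheless contradict the model from which it was derived, a defect that Stone (1976) calls *strong inconsistency*. Such a posterior cannot be approximated using proper priors; see Heath and Sudderth (1989), Berger et al. (2009) and, for a recent discussion, Druilhet and Saint Loubert Bié (2026). The closest results to ours concern models generated by a transitive group, in which invariant inferences other than that of the right Haar prior are typically strongly inconsistent (Eaton and Sudderth, 1999; Eaton and Freedman, 2004; Eaton, 2008). That theory gives no warning here. The location-scale group does not move $\xi$, and every prior (1.1) is right Haar for it.

In this paper we ask which of the proper posteriors arising from (1.1) can be approximated using proper priors. The question does not seem to have been considered for extreme value models. We allow all real $\xi$, including the non-regular range $\xi\le-1/2$.

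Section 2 contains definitions. In sections 3 and 4 we show that the uniform prior is strongly inconsistent in the GP and GEV models and determine the size of the defect. Section 5 deals with prediction and with general $\pi(\xi)$. Section 6 is a discussion, and all proofs are in the appendix.

## 2. Approximation by proper priors

Let $P_\theta$ be the distribution of the sample $\boldsymbol y$, and let $Q(\cdot\mid\boldsymbol y)$ be a proper posterior obtained from an improper prior. Throughout, samples have no ties and GP samples are positive.

*Approximability.* For a proper prior $\nu$, with posterior $Q_\nu$ and marginal distribution $P_\nu=\int P_\theta\,\nu(d\theta)$, define
$$D(\nu)=\int\|Q_\nu(\cdot\mid\boldsymbol y)-Q(\cdot\mid\boldsymbol y)\|\,P_\nu(d\boldsymbol y),\qquad \Delta=\inf_\nu D(\nu). \tag{2.1}$$
Here $\|\cdot\|$ is total variation distance, the largest difference between the probabilities of an event. Following Stone (1970) and Heath and Sudderth (1989), we call $Q$ *approximable* if $\Delta=0$. The averaging in (2.1) matters. For a fixed sample, truncating the prior to ever larger sets recovers $Q$ whenever $Q$ is proper.

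*Strong inconsistency.* The quantity $D(\nu)$ equals the total variation distance between the joint distributions $\nu(d\theta)P_\theta(d\boldsymbol y)$ and $Q(d\theta\mid\boldsymbol y)P_\nu(d\boldsymbol y)$. Hence, for any event $B$ concerning $(\theta,\boldsymbol y)$,
$$\Delta\ \ge\ \inf_\theta P_\theta(B)-\sup_{\boldsymbol y}Q(B\mid\boldsymbol y). \tag{2.2}$$
If the right side is positive then $Q$ is strongly inconsistent. A gambler who bets on $B$ at the posterior price has an expected gain that is bounded away from zero over all $\theta$.

*Permissibility.* Berger et al. (2009, definition 5) call a prior *permissible* if $Q$ is proper and, along some sequence of compact truncations $\nu$ exhausting the parameter space, the $P_\nu$-expected Kullback–Leibler divergence between $Q_\nu$ and $Q$ tends to zero. By the inequalities of Pinsker and Jensen, this expectation is at least $2\Delta^2$. A prior with $\Delta>0$ is therefore not permissible.

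## 3. Generalized Pareto (GP) distribution

### 3.1 Residuals

For excesses $z_1,\dots,z_m$ let
$$G_i=\xi^{-1}\log(1+\xi z_i/\sigma),\qquad S=\sum_{i=1}^mG_i.$$
Under $P_{\sigma,\xi}$ the $G_i$ are independent unit exponential variables. Thus $S$ has the gamma distribution with shape $m$ and unit scale, which we denote by ${\rm Ga}(m)$. Let
$$\kappa_m=P\{{\rm Ga}(m)>m-1\}-P\{{\rm Ga}(m-1)>m-1\}=\frac{(m-1)^{m-1}e^{-(m-1)}}{(m-1)!}.$$

### 3.2 Results

**Theorem 1.** *Under the uniform prior, the posterior distribution of $S$ is ${\rm Ga}(m-1)$ for every sample of size $m\ge3$. The posterior is therefore strongly inconsistent.*

For example, with three excesses the event $S>2$ has probability $0.68$ whatever the parameters, and posterior probability $0.41$ whatever the data. With ten excesses, the 95% credible region of the form $\{(\sigma,\xi):S\le s\}$ has coverage 91% at every parameter value.

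The next result shows that no other event gives a much larger discrepancy.

**Theorem 2.** *Under the uniform prior, $\kappa_m\le\Delta\le\kappa_{m-1}$ for all $m\ge3$. In particular $\Delta\sim(2\pi m)^{-1/2}$ as $m\to\infty$.*

With 30 excesses, $\Delta$ lies between $0.073$ and $0.076$. The lower bound applies to independent normal priors on $\log\sigma$ and $\xi$, however large their variances.

## 4. Generalized extreme value (GEV) distribution

### 4.1 Residuals

For maxima $y_1,\dots,y_n$ let $G_i=\xi^{-1}\log\{1+\xi(y_i-\mu)/\sigma\}$. Under $P_{\mu,\sigma,\xi}$ these are independent standard Gumbel variables. As in conditional inference for the Gumbel distribution (Lawless, 1978), we split them into a mean $\bar G$, a spread $R$ and a configuration $\boldsymbol A$:
$$R=\Big\{\sum_{i=1}^n(G_i-\bar G)^2\Big\}^{1/2},\qquad A_i=\frac{G_i-\bar G}{R}.$$
Let $r(\boldsymbol A)$ be the median of the probability density proportional to
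$$r^{\,n-3}\Big(\sum_{i=1}^ne^{-rA_i}\Big)^{-n},\qquad r>0. \tag{4.1}$$
This function is integrable because some $A_i$ is negative.

### 4.2 Results

**Theorem 3.** *For each $n\ge4$ there is a constant $\epsilon_n>0$ such that the event $R>r(\boldsymbol A)$ has probability $1/2+\epsilon_n$ for every $(\mu,\sigma,\xi)$. Under the uniform prior its posterior probability is $1/2$ for every sample. The posterior is therefore strongly inconsistent, and $\Delta\ge\epsilon_n$.*

Again, the event is asymptotically the best possible.

**Theorem 4.** *Under the uniform prior, $\Delta\sim\epsilon_n\sim\{3/(\pi^3n)\}^{1/2}$ as $n\to\infty$.*

By theorems 1 and 3, the uniform prior is not permissible for any $m\ge3$ in the GP case or any $n\ge4$ in the GEV case.

## 5. Prediction and other priors

The results of this section apply to both models. In the GP case we now also write $n$ for $m$ and $y_i$ for $z_i$.

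### 5.1 Prediction

The bets in theorems 1 and 3 involve unknown parameters and assume that the model is exact, whereas extreme value models are only approximations. Both limitations can be removed. Let
$$w_i=G_i\quad\text{(GP)},\qquad w_i=G_i(1-e^{-G_i})\quad\text{(GEV)},$$
and note that $w_i\ge0$. Consider a ticket that is sold after $n$ observations and, once the next observation has been seen, pays the posterior mean
$$b(y_1,\dots,y_{n+1})=n^{-1}\,{\rm E}(w_{n+1}\mid y_1,\dots,y_{n+1}).$$

**Theorem 5.** *Take the uniform prior, with $n\ge3$ in the GP case and $n\ge4$ in the GEV case. Then $0\le b\le1$, and*

*(a) for every $y_1,\dots,y_n$, the mean of $b$ under the posterior predictive distribution of $y_{n+1}$ is $1/n$;*

*(b) under every exchangeable distribution for $(y_1,\dots,y_{n+1})$ without ties, the mean of $b$ is $1/(n+1)$.*

An analyst who buys the ticket at its predictive value therefore loses $1/\{n(n+1)\}$ on average, whichever continuous distribution the data are sampled from.

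### 5.2 Other priors for the shape parameter

Let $\pi(\xi)\ge0$ be any measurable function that does not vanish almost everywhere. Put
$$k=m-1\quad\text{(GP)},\qquad k=n-2\quad\text{(GEV)},$$
and suppose that $k\ge1$. Lemma 2 in the appendix shows that the posterior is proper for almost every sample if and only if
$$\int(1+|\xi|)^{-k}\pi(\xi)\,d\xi<\infty. \tag{5.1}$$
Let $\omega(r)=r^ke^{-r}$ and define, for each sign,
$$J_\pm(x)=\int_1^\infty\omega(x/\xi)\,\pi(\pm\xi)\,d\xi,\qquad \eta_\pm=\inf_{1\le u<v<\infty}\frac{J_\pm(u)+J_\pm(v)}{\int_u^v\pi(\pm\xi)\,d\xi}.$$
A ratio with zero denominator is taken to be $\infty$. The function $J_\pm(x)$ is a smoothed measure of the prior mass at shapes of order $\pm x$. Thus $\eta_\pm$ compares the mass near the ends of an interval with the mass inside it.

**Theorem 6.** *Suppose that (5.1) holds. The posterior under (1.1) is approximable if and only if $\pi(\xi)$ is integrable or $\min(\eta_+,\eta_-)=0$.*

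**Corollary to theorem 6.** *(a) Suppose that (5.1) holds and that, for large $\xi$, $\pi(\pm\xi)$ lies between positive multiples of $\xi^{-a_\pm}$. Allow $a_\pm=\infty$ for a tail that vanishes. Then the posterior is approximable if and only if both exponents exceed $1$ or one of them equals $1$.*

*(b) For every $k_0\ge1$ there is a prior satisfying (5.1) for all $k\ge k_0$ whose posterior is not approximable when $k=k_0$ but is approximable when $k>k_0$.*

The GP Jeffreys prior and the truncated MDI priors of Northrop and Attalides (2016) have integrable $\pi(\xi)$, so their posteriors are approximable. The same is true of the posterior under $1/\{\sigma(1+|\xi|)\}$. However, truncation to $\xi\ge-1$, which repairs the MDI priors, does not repair the uniform prior, and nor does any other one-sided truncation. Part (b) shows that the sample size cannot be eliminated from the criterion.

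The same criterion governs prediction. Define $\Delta_{\rm pred}$ as in (2.1), but compare the conditional distributions of $y_{n+1}$ given $y_1,\dots,y_n$. Take the infimum over all exchangeable densities for $(y_1,\dots,y_{n+1})$, whether or not they are mixtures of the model.

**Theorem 7.** *If (5.1) holds then $\Delta/(4n)\le\Delta_{\rm pred}\le\Delta$.*

## 6. Discussion

The source of the inconsistency is that, once the endpoint of the distribution is fixed, $|\xi|$ is a scale parameter for the logarithms of the distances from the data to the endpoint. The uniform prior gives this scale the measure $d\xi$ instead of $d\xi/|\xi|$, which costs exactly one degree of freedom. For a genuine scale parameter this effect is familiar from the work cited in section 1. Here the transformation depends on an unknown parameter, but the loss is the same for every value of that parameter and so survives integration over it.

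The discrepancy is of order $n^{-1/2}$, the usual order of the influence of a prior, so it is mainly a concern for short records. What distinguishes it from the influence of a proper prior is that it has the same sign and size at every parameter value. Approximability is only a minimal requirement, and theorem 6 does not rank the priors that meet it.

The effect is larger in the Poisson process model for exceedances of a threshold $u$. Let $\sigma_u=\sigma+\xi(u-\mu)$ and let $\lambda$ be the expected number of exceedances. The uniform prior becomes $d\sigma_u\,d\xi\,d\lambda/\lambda$, and the likelihood is proportional to $\lambda^me^{-\lambda}$ times a GP likelihood. For $m\ge4$, the proof of theorem 1 with an extra factor $\sigma_u$ then gives a ${\rm Ga}(m-2)$ posterior for $S$.

We have not determined the exact value of $\Delta$ at a fixed sample size. In the GP case it would be interesting to know whether it equals $\kappa_{m-1}$.

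## 7. Appendix

### 7.1 Ratios of spacings

We collect three lemmas, which are not needed for theorems 1, 3 and 5. Positive constants $c$ and $C$ may depend on the model, $k$ and $\pi(\cdot)$, and may change from line to line.

Let $y_{(0)}<\dots<y_{(k+1)}$ be the ordered data and $G_{(0)}<\dots<G_{(k+1)}$ their residuals. In the GP case we adjoin $y_{(0)}=G_{(0)}=0$. Put $D_j=G_{(j)}-G_{(j-1)}$ for $j=1,\dots,k+1$. With $s_j=d_1+\dots+d_j$, the density $f(\boldsymbol d)$ of $\boldsymbol D$ is proportional to $e^{-\sum s_j}$ in the GP case, and to $e^{-\sum s_j}(1+\sum e^{-s_j})^{-n}$ in the GEV case. In both cases
$$c\,e^{-(k+1)\sum d_j}\le f(\boldsymbol d)\le C\,e^{-\sum d_j}. \tag{7.1}$$
Let $\alpha_\xi(d)=\int_0^de^{\xi s}\,ds$. Define the statistic $\boldsymbol T\in\mathbb R^k$ by
$$T_j=\log\frac{y_{(j+1)}-y_{(j)}}{y_{(j)}-y_{(j-1)}}=\log\frac{\alpha_\xi(D_{j+1})}{\alpha_{-\xi}(D_j)}. \tag{7.2}$$
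Its distribution depends only on $\xi$. Let $\boldsymbol V=(D_2,\dots,D_{k+1})$, with density $f_V$.

**Lemma 1.** *The statistic $\boldsymbol T$ has a density $p_\xi$ with the following properties.*

*(a) $p_\xi(\boldsymbol t)\le C(1+|\xi|)^{-k}$ for all $\boldsymbol t$, and $p_\xi(\boldsymbol t)\ge c_K(1+|\xi|)^{-k}$ for $\boldsymbol t$ in any compact set $K$.*

*(b) $p_\xi(\boldsymbol t)\ge c\,\xi^{-k}e^{-\beta x/\xi}$ for $\xi\ge1$, $x\ge1$ and $\boldsymbol t\in[x,2x]^k$, where $\beta=3k(k+1)$.*

*(c) For $x\ge0$, $P_\xi(\min_jT_j>x)$ is at most $Ce^{-cx/\xi}$ if $\xi\ge1$, and at most $C(1+|\xi|)^{-k}e^{-cx}$ if $\xi\le1$.*

*(d) As $\xi\to\infty$, the distribution of $\boldsymbol T/\xi$ converges in total variation to that of $\boldsymbol V$.*

*Proof.* Changing the sign of $\xi$ and reversing $\boldsymbol D$ turns $\boldsymbol T$ into $(-T_k,\dots,-T_1)$. We use only (7.1) and the continuity of $f$, so each statement also has a mirror image, and it suffices to prove (a) for $\xi\ge0$.

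For $\xi\ge0$, equation (7.2) determines $d_2,\dots,d_{k+1}$ successively from $d_1$ and $\boldsymbol t$. The Jacobian matrix is triangular, with $\partial d_{j+1}/\partial t_j=\alpha_{-\xi}(d_{j+1})$. Therefore
$$p_\xi(\boldsymbol t)=\int_0^\infty f(\boldsymbol d)\prod_{j=2}^{k+1}\alpha_{-\xi}(d_j)\;{\rm d}d_1. \tag{7.3}$$
The upper bound in (a) follows from (7.1) and $\alpha_{-\xi}(d)\le\min(d,1/\xi)$.

For the lower bounds, restrict (7.3) to $1\le d_1\le2$. The integrand is positive and continuous in $(\xi,\boldsymbol t,d_1)$, which deals with $0\le\xi\le1$. For $\xi\ge1$ put $a_j=\xi d_j$, so that $a_1\ge1$ and
$$e^{a_{j+1}}-1=e^{t_j}(1-e^{-a_j}),\qquad \xi\,\alpha_{-\xi}(d_j)=1-e^{-a_j}. \tag{7.4}$$
If $\boldsymbol t\in K$ then $a_2,\dots,a_{k+1}$ stay in a compact subset of $(0,\infty)$, which completes (a). If $\boldsymbol t\in[x,2x]^k$ then induction gives $1\le a_j\le3x$ for $j\ge2$, and (7.1) gives (b).

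For $\xi\ge1$ we have $T_1\le\xi\{D_2-\log(1-e^{-D_1})\}$, and the variable in braces has an exponentially bounded tail. Since $T_1$ increases with $\xi$ for fixed $\boldsymbol D$, this proves (c) for $\xi\ge-1$. For $\xi<-1$ we have $e^{T_j}\le1/(|\xi|D_j)$. Then $\min_j T_j>x$ forces $D_j<e^{-x}/|\xi|$ for $j=1,\dots,k$, an event of probability at most $C|\xi|^{-k}e^{-kx}$.

Finally, fix $d_1>0$ and $\boldsymbol v\in(0,\infty)^k$, and put $\boldsymbol t=\xi\boldsymbol v$. By (7.4), $d_{j+1}\to v_j$ as $\xi\to\infty$. Dominated convergence in (7.3) gives $\xi^kp_\xi(\xi\boldsymbol v)\to f_V(\boldsymbol v)$, and Scheffé's lemma gives (d). ∎

Let $M$ be the joint measure of $(\theta,\boldsymbol y)$ under the improper prior. Suppose that a proper prior $\nu$ has density $g(\theta)$ with respect to the improper one. Posterior expectation is a contraction on $L^1(M)$, so for every function $h(\boldsymbol y)$,
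$$D(\nu)=\tfrac12\int|g-{\rm E}(g\mid\boldsymbol y)|\,dM\le\int|g-h|\,dM. \tag{7.5}$$
For functions $g(\xi)\ge0$ with $\int g\pi\,d\xi=1$ and $h(\boldsymbol t)\ge0$, define
$$M_0(d\xi,d\boldsymbol t)=\pi(\xi)p_\xi(\boldsymbol t)\,d\xi\,d\boldsymbol t,\qquad \mathcal E(g,h)=\int|g(\xi)-h(\boldsymbol t)|\,dM_0.$$
This is an $L^1$ analogue of the quadratic form that Eaton (1992) uses to study admissibility. The next lemma removes $\mu$ and $\sigma$ by the standard amenability argument (Stone, 1970).

**Lemma 2.** *The posterior is proper for almost every sample if and only if (5.1) holds. In that case the posterior mean of $g(\xi)$ is a function $\bar g(\boldsymbol T)$, and*
$$\Delta\le\tfrac12\mathcal E(g,\bar g)\le\mathcal E(g,h)\ \text{ for all } g,h,\qquad\quad \inf_{g,h}\mathcal E(g,h)\le4\Delta.$$

*Proof.* We treat the GEV case. For the GP case omit $\mu$ and $y_{(0)}$.

The ordered sample is equivalent to $(y_{(0)},r,\boldsymbol T)$, where $r$ is its range. We have $(y_{(0)},r)=(\mu+\sigma y',\sigma r')$, where the distribution of $(y',r',\boldsymbol T)$ depends only on $\xi$. For fixed $(y',r')$, the map $(\mu,\sigma)\mapsto(\mu+\sigma y',\sigma r')$ preserves $d\mu\,d\sigma/\sigma$. Hence $M$ induces the measure $M_0\times dy_{(0)}\,dr/r$ on $(\xi,\boldsymbol T,y_{(0)},r)$. The claim about propriety now follows from lemma 1(a), and the posterior density of $\xi$ is proportional to $\pi(\xi)p_\xi(\boldsymbol T)$.

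Let $F_N$ be the indicator of $\{|\mu|\le N^2,\ 1\le\sigma\le N\}$, normalized to have unit integral against $d\mu\,d\sigma/\sigma$. For fixed $(y',r')$ the integral
$$\int|F_N(\mu+\sigma y',\sigma r')-F_N(\mu,\sigma)|\,d\mu\,d\sigma/\sigma$$
is at most $2$. It tends to $0$ as $N\to\infty$, because $\mu$ is shifted by $O(N)$ and $\log\sigma$ by $O(1)$. Thus $g(\xi)\{F_N(\mu,\sigma)-F_N(y_{(0)},r)\}\to0$ in $L^1(M)$. Apply the equality in (7.5) to the prior $\nu_N$ with density $gF_N$, and replace $F_N(\mu,\sigma)$ by $F_N(y_{(0)},r)$. This gives $D(\nu_N)\to\frac12\mathcal E(g,\bar g)$. The second inequality follows as in (7.5).

For the last inequality, take any proper $\nu$ and let $\nu_0$ be its $\xi$-marginal. The two joint distributions compared by $D(\nu)$ induce on $(\xi,\boldsymbol T)$ the distributions $\nu_0(d\xi)p_\xi(\boldsymbol t)\,d\boldsymbol t$ and $hM_0$, where
$$h(\boldsymbol t)=\int p_\xi(\boldsymbol t)\,\nu_0(d\xi)\Big/\int p_\xi(\boldsymbol t)\pi(\xi)\,d\xi.$$
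The $\xi$-marginal of $hM_0$ is $g\pi$, with $g(\xi)=\int hp_\xi\,d\boldsymbol t$, and it is within $D(\nu)$ of $\nu_0$. By the triangle inequality $\|gM_0-hM_0\|\le2D(\nu)$, that is, $\mathcal E(g,h)\le4D(\nu)$. ∎

**Lemma 3.** *For the uniform prior and $k\ge2$ we have $\Delta\le{\rm E}\{1-\lambda(\boldsymbol V)\}_+$, where*
$$\lambda(\boldsymbol v)=\int_0^\infty\tau^{k-1}f_V(\tau\boldsymbol v)\,d\tau\Big/\int_0^\infty\tau^{k-2}f_V(\tau\boldsymbol v)\,d\tau.$$

*Proof.* In the coordinates $s=\xi/x$ and $\boldsymbol u=\boldsymbol t/x$, the measure $M_0/x$ has density $q_x(s,\boldsymbol u)=x^kp_{xs}(x\boldsymbol u)$. Let $q(s,\boldsymbol u)=s^{-k}f_V(\boldsymbol u/s)$ for $s>0$, and $q=0$ otherwise.

We claim that $q_x\to q$ in $L^1(\mathbb R\times K)$ as $x\to\infty$, for every compact $K\subset(0,\infty)^k$. On $0<s\le s_0$ this follows from lemma 1(d) and bounded convergence. On $s>s_0$ both functions are at most $Cs^{-k}$, whose integral is small for large $s_0$. On $s<0$ the integral of $q_x$ is $O(1/x)$ by lemma 1(c). This proves the claim.

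Fix $L>1$. Let $g_0(s)=1/(s\log L)$ on $[1,L]$ and zero elsewhere, and take $g(\xi)=g_0(\xi/x)/x$ in lemma 2. Then
$$\Delta\le\iint\{1-\bar g_x(\boldsymbol u)/g_0(s)\}_+\,g_0q_x\,ds\,d\boldsymbol u,\qquad \bar g_x=\frac{\int g_0q_x\,ds}{\int q_x\,ds}.$$
By lemma 1(d), $g_0q_x\to g_0q$ in $L^1(\mathbb R^{k+1})$. By the claim, $\bar g_x$ converges in measure on each $K$ to $\bar g_\infty=\int g_0q\,ds/\int q\,ds$. Hence
$$\Delta\le{\rm E}\{1-\bar g_\infty(s\boldsymbol V)/g_0(s)\}_+,$$
where $s$ has density $g_0$ and is independent of $\boldsymbol V$. Writing the variable of integration in $\bar g_\infty$ as $s/\tau$ gives
$$\frac{\bar g_\infty(s\boldsymbol V)}{g_0(s)}=\int_{s/L}^{s}\tau^{k-1}f_V(\tau\boldsymbol V)\,d\tau\Big/\int_0^\infty\tau^{k-2}f_V(\tau\boldsymbol V)\,d\tau.$$
As $L\to\infty$ we have $s\to\infty$ and $s/L\to0$ in probability, and the result follows. ∎

### 7.2 Proof of theorem 1

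We use the standard parameter $\rho=\xi/\sigma$ (Grimshaw, 1993). The prior $d\sigma\,d\xi/\sigma$ becomes $d\sigma\,d\rho$. On $\sigma>0$, $\rho>-1/\max_i z_i$, the likelihood is
$$\sigma^{-m}e^{-H(\rho)/\sigma}\prod_{i=1}^m(1+\rho z_i)^{-1},\qquad H(\rho)=\rho^{-1}\sum_{i=1}^m\log(1+\rho z_i)>0.$$
The posterior is proper for $m\ge3$ (Northrop and Attalides, 2016, theorem 3). Given $\rho$, the posterior density of $S=H(\rho)/\sigma$ is proportional to $s^{m-2}e^{-s}$. This does not involve $\rho$, so $S\sim{\rm Ga}(m-1)$. For $B=\{S>m-1\}$ the right side of (2.2) is $\kappa_m>0$. ∎

### 7.3 Proof of theorem 2

The lower bound has just been proved. In the GP case the $D_j$ are independent exponential variables with rates $m-j+1$. Thus $f_V\propto e^{-S'}$, where $S'=\sum_{j=2}^m(m-j+1)D_j\sim{\rm Ga}(m-1)$, and so $\lambda(\boldsymbol V)=(m-2)/S'$. This is the ratio of the ${\rm Ga}(m-2)$ density to the ${\rm Ga}(m-1)$ density at $S'$. Lemma 3 therefore gives
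$$\Delta\le P\{{\rm Ga}(m-1)>m-2\}-P\{{\rm Ga}(m-2)>m-2\}=\kappa_{m-1}.$$
Stirling's formula gives the asymptotic statement. ∎

### 7.4 Proof of theorem 3

Let $\Lambda(\boldsymbol G)=\exp\{-\sum_i(G_i+e^{-G_i})\}$ be the sampling density of the residuals. Use polar coordinates in the hyperplane $\sum_i x_i=0$. Under every parameter value, the density of $(\bar G,R)$ given $\boldsymbol A$ is then proportional to
$$R^{\,n-2}\Lambda(\bar G\boldsymbol 1+R\boldsymbol A). \tag{7.6}$$

The posterior is proper for $n\ge4$ (Northrop and Attalides, 2016, theorem 7). Following their use of the endpoint, put $\phi=\mu-\sigma/\xi$, and let $a=\log(\sigma/|\xi|)$. The prior becomes $d\phi\,da\,d\xi$, the residuals are $G_i=(\log|y_i-\phi|-a)/\xi$, and the likelihood is
$$|\xi|^{-n}\Lambda(\boldsymbol G)\prod_{i=1}^n|y_i-\phi|^{-1}.$$

Fix $\phi$. This fixes the sign of $\xi$, which is positive if $\phi$ lies below the data and negative if it lies above. It also fixes $\boldsymbol A$ and the product $R|\xi|>0$. The map $(a,|\xi|)\mapsto(\bar G,R)$ is a bijection of $\mathbb R\times(0,\infty)$, with $da\,d|\xi|\propto R^{-3}\,d\bar G\,dR$. The posterior density of $(\bar G,R)$ given $\phi$ is therefore proportional to
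$$R^{\,n-3}\Lambda(\bar G\boldsymbol 1+R\boldsymbol A). \tag{7.7}$$

The integral of $\Lambda$ over $\bar G$ is $\Gamma(n)(\sum_ie^{-RA_i})^{-n}$. So, given $\phi$, the posterior density of $R$ is (4.1), and the event $R>r(\boldsymbol A)$ has posterior probability $1/2$.

By (7.6), the sampling density of $R$ given $\boldsymbol A$ is (4.1) multiplied by $r$ and renormalized. Write ${\rm E}_A$ for expectation under (4.1). Since ${\rm sign}\{r-r(\boldsymbol A)\}$ has ${\rm E}_A$-mean zero,
$$P\{R>r(\boldsymbol A)\mid\boldsymbol A\}-\frac12=\frac{{\rm E}_A[\,r\,{\rm sign}\{r-r(\boldsymbol A)\}]}{2\,{\rm E}_A\,r}=\frac{{\rm E}_A|r-r(\boldsymbol A)|}{2\,{\rm E}_A\,r}>0. \tag{7.8}$$
The distribution of $\boldsymbol A$ is free of the parameters, so we may take $\epsilon_n$ to be the mean of (7.8). ∎

### 7.5 Proof of theorem 4

We have $\epsilon_n\le\Delta\le{\rm E}\{1-\lambda(\boldsymbol V)\}_+$. Given standard Gumbel residuals, consider the random probability densities on $\tau>0$ defined by
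$$\psi_0(\tau)\propto\tau^{n-3}\exp\Big(-\tau\sum_{j=0}^{n-1}G_{(j)}\Big)\Big(\sum_{j=0}^{n-1}e^{-\tau G_{(j)}}\Big)^{-n},$$
$$\psi_1(\tau)\propto\tau^{n-4}\exp\Big(-\tau\sum_{j=1}^{n-1}G_{(j)}\Big)\Big(e^{-\tau G_{(1)}}+\sum_{j=1}^{n-1}e^{-\tau G_{(j)}}\Big)^{-(n-1)}.$$
The first is (4.1) with $r=\tau R$. The second is proportional to $\tau^{k-2}f_V(\tau\boldsymbol V)$, as one sees by integrating out the smallest residual and then the location of the others. Its mean is therefore $\lambda(\boldsymbol V)$. Both of the functions $\ell_i=\log\psi_i$ are concave.

**Normal approximation.** Since ${\rm E}\,e^{-\tau G}=\Gamma(1+\tau)$, the uniform law of large numbers gives
$$-\ell_0''(\tau)/n\to\tau^{-2}+(\log\Gamma)''(1+\tau)$$
in probability, uniformly on $[1/2,3/2]$. At $\tau=1$ the limit is $I=\pi^2/6$. Also
$$\ell_0'(1)=n-3-\sum G_i+n\,\frac{\sum G_ie^{-G_i}}{\sum e^{-G_i}}=\sum_i\big\{1-(G_i+1-\gamma)(1-e^{-G_i})\big\}+O_p(1),$$
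where $\gamma$ is Euler's constant. The summands have mean $0$ and variance $I$, so $Z_n=n^{-1/2}\ell_0'(1)$ converges in distribution to $N(0,I)$.

Since $e^{-G_{(0)}}=O_p(\log n)$, the first two derivatives of $\ell_1-\ell_0$ are $O_p(\log^2n)$ uniformly on $[1/2,3/2]$. Hence, for $i=0,1$ and uniformly for bounded $u$,
$$\ell_i(1+u/\sqrt n)-\ell_i(1)=uZ_n-Iu^2/2+o_p(1).$$
By concavity, the left side is at most $-|u|$ for all $|u|\ge u_0$, with limiting probability close to one when $u_0$ is large. So under either $\psi_i$ the density of $\sqrt n(\tau-1)$ differs from the $N(Z_n/I,1/I)$ density by $o_p(1)$ in $L^1\{(1+|u|)\,du\}$.

**Lower bound.** Applied to $\psi_0$, this shows that $\sqrt n$ times (7.8) converges in probability to $(2\pi I)^{-1/2}$. By Fatou's lemma, $\liminf\sqrt n\,\epsilon_n\ge(2\pi I)^{-1/2}$.

**Upper bound.** Applied to $\psi_1$, it shows that $\sqrt n\{\lambda(\boldsymbol V)-1\}$ converges in distribution to $N(0,1/I)$. To obtain uniform integrability, write $\boldsymbol V=\rho\boldsymbol e$ with $|\boldsymbol e|=1$. Then $f_V(\rho\boldsymbol e)=e^{-\Phi(\rho)}$ with $\Phi$ convex. Let $H_p=\int_0^\infty\rho^{p-1}e^{-\Phi(\rho)}d\rho$.

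Integration by parts shows that $pH_p/H_{p+1}$ is the mean of the increasing function $\Phi'$ under the density proportional to $\rho^pe^{-\Phi}$. It is therefore non-decreasing in $p>0$, a classical moment inequality (Karlin et al., 1961). Given $\boldsymbol e$, the density of $\rho$ is $\rho^{k-1}e^{-\Phi}/H_k$, and $\lambda=H_k/(\rho H_{k-1})$. For $k\ge3$ it follows that
$${\rm E}(\lambda\mid\boldsymbol e)=1,\qquad {\rm E}(\lambda^2\mid\boldsymbol e)=\frac{H_kH_{k-2}}{H_{k-1}^2}\le\frac{k-1}{k-2}.$$
Thus $n\,{\rm E}(\lambda-1)^2\le n/(n-4)$, and so
$$\sqrt n\,{\rm E}(1-\lambda)_+\to(2\pi I)^{-1/2}=(3/\pi^3)^{1/2}.\qquad ∎$$

### 7.6 Proof of theorem 5

We first show that, for every sample of a size $N$ allowed in the theorem, the posterior mean of $W=w_1+\dots+w_N$ is $N-1$. In the GP case this follows from theorem 1.

In the GEV case $\frac{d}{d\tau}\Lambda(\tau\boldsymbol G)=-\tau^{-1}W(\tau\boldsymbol G)\Lambda(\tau\boldsymbol G)$. Hence, for $\boldsymbol G\ne\boldsymbol 0$,
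$$\Lambda(\boldsymbol G)=\int_1^\infty\tau^{-1}W(\tau\boldsymbol G)\Lambda(\tau\boldsymbol G)\,d\tau.$$
Fix $\boldsymbol A$ and integrate against $R^{N-3}\,d\bar G\,dR$, a measure that is homogeneous of degree $N-1$. By Tonelli's theorem,
$$\int\Lambda=\int_1^\infty\tau^{-N}d\tau\int W\Lambda=\frac1{N-1}\int W\Lambda.$$
By (7.7), the posterior mean of $W$ is $N-1$ given $\phi$, and hence also unconditionally.

Now take $N=n+1$ and put $b_i=n^{-1}{\rm E}(w_i\mid y_1,\dots,y_{n+1})$. The $b_i$ are non-negative, they sum to one, and permuting the data permutes them. Since $b=b_{n+1}$, this proves the bounds on $b$ and part (b).

In both models ${\rm E}_\theta\,w_{n+1}=1$ for every $\theta$. In the GEV case this is because ${\rm E}\,G=\gamma$ and ${\rm E}\,Ge^{-G}=\gamma-1$. Under the probability distribution $Q(d\theta\mid y_1,\dots,y_n)P_\theta(dy_{n+1})$, the conditional distribution of $\theta$ given $y_{n+1}$ is the posterior based on all $n+1$ observations. So the predictive mean of $nb$ is the mean of $w_{n+1}$, which is $1$. This proves (a). ∎

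### 7.7 Proof of theorem 6 and its corollary

By lemma 2, $\Delta=0$ if and only if $\inf\mathcal E(g,h)=0$. Write $J$ for $J_+$.

**Sufficiency.** If $\pi$ is integrable, take $g$ and $h$ equal to the same constant. Otherwise we may suppose, by reflection, that $\eta_+=0$.

Take $L$ large and $1\le u<v$ with $\Pi=\int_u^v\pi\,d\xi>0$. Let $B=(Lu,Lv]^k$, $g=1_{[u,v]}/\Pi$ and $h=1_B/\Pi$. Then
$$\Pi\,\mathcal E(g,h)=\int_{[u,v]}P_\xi(\boldsymbol T\notin B)\,\pi\,d\xi+\int_{\mathbb R\setminus[u,v]}P_\xi(\boldsymbol T\in B)\,\pi\,d\xi.$$
We split the range of $\xi$ into five parts. The constants do not depend on $L$, $u$ or $v$.

1. For $\xi<1$, lemma 1(c) and (5.1) bound the contribution by $Ce^{-u}$. This is at most $CJ(u)$, because $J(u)\ge e^{-u}\int_1^\infty\xi^{-k}\pi\,d\xi$ and the last integral is positive.
2. For $1\le\xi<u$, lemma 1(c) gives $P_\xi(\boldsymbol T\in B)\le Ce^{-cLu/\xi}\le C\omega(u/\xi)$.
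3. For $u\le\xi\le\min(L^2u,v)$, the probability is at most $1\le eL^{2k}\omega(u/\xi)$.
4. For $L^2u<\xi\le v$, we have $P_\xi(\boldsymbol T\notin B)\le\delta(L)$, where $\delta(L)=\sup_{\xi>L^2}P_\xi\{\boldsymbol T/\xi\notin(1/L,L]^k\}$.
5. For $\xi>v$, lemma 1(a) gives $P_\xi(\boldsymbol T\in B)\le C(Lv/\xi)^k\le CL^k\omega(v/\xi)$.

Therefore
$$\mathcal E(g,h)\le\delta(L)+CL^{2k}\{J(u)+J(v)\}/\Pi.$$
Taking the infimum over $u$ and $v$ gives $\Delta\le\delta(L)$. By lemma 1(d), $\delta(L)\to0$ as $L\to\infty$.

**Necessity.** Suppose that $\pi$ is not integrable and that $\eta_+,\eta_->0$. Take any $g$ and $h$ with $\mathcal E=\mathcal E(g,h)<\infty$. We bound $\mathcal E$ below by a positive constant.

For $j\ge0$ let $h_j$ be the average of $h$ over $[2^j,2^{j+1})^k$, which is finite by lemma 1(a). Let $u_j=\beta2^j$. The cubes are disjoint, so lemma 1(b) and Jensen's inequality give
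$$\sum_{j\ge0}\int_1^\infty\omega(u_j/\xi)\,|g(\xi)-h_j|\,\pi(\xi)\,d\xi\le C\mathcal E.$$
Now $\omega(u_j/\xi)\le2^k\omega(u_{j-1}/\xi)$, and $\omega(u_j/\xi)\ge c$ when $u_j\le\xi\le u_{j+1}$. Hence
$$\sum_{j\ge1}J(u_j)|h_j-h_{j-1}|\le C\mathcal E,\qquad \sum_{j\ge0}\int_{u_j}^{u_{j+1}}|g-h_j|\,\pi\,d\xi\le C\mathcal E. \tag{7.9}$$
In particular $\sum_j\pi_jh_j<\infty$, where $\pi_j=\int_{u_j}^{u_{j+1}}\pi\,d\xi$.

We next use the level set argument of Cheeger (1970). For $s>0$, the set $\{j:h_j>s\}$ is a union of maximal runs $i\le j<l$. Each run satisfies
$$\sum_{i\le j<l}\pi_j\le\eta_+^{-1}\{J(u_i)+J(u_l)\}.$$
This includes the case $l=\infty$, with $J(u_\infty)=0$. Indeed, in that case $\sum_j\pi_jh_j<\infty$ makes $\pi$ integrable on $[1,\infty)$, so $J(v)\to0$ by dominated convergence. Summing over runs and integrating over $s$ gives
$$\sum_{j\ge0}\pi_jh_j\le\eta_+^{-1}\Big\{J(u_0)h_0+\sum_{j\ge1}J(u_j)|h_j-h_{j-1}|\Big\}.$$
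With (7.9) this yields $\int_\beta^\infty g\pi\,d\xi\le C(\mathcal E+h_0)$. By reflection, $\int_{-\infty}^{-\beta}g\pi\,d\xi\le C(\mathcal E+h_0')$, where $h_0'$ is the average of $h$ over $(-2,-1]^k$.

The lower bound in lemma 1(a) gives
$$\int\big(|g-h_0|+|g-h_0'|\big)(1+|\xi|)^{-k}\pi\,d\xi\le C\mathcal E. \tag{7.10}$$
Thus $|h_0-h_0'|\le C\mathcal E$ and $\int_{-\beta}^\beta g\pi\,d\xi\le C(\mathcal E+h_0)$. Adding the three ranges of $\xi$, we obtain
$$1\le C_1(\mathcal E+h_0),$$
where $C_1$ does not depend on $g$ or $h$.

Since $\pi$ is not integrable, we can fix $x$ with $\int_{-x}^x\pi\,d\xi\ge2C_1$. By (7.10), $2C_1h_0\le1+C(1+x)^k\mathcal E$. Combining the last two inequalities gives $1\le\{2C_1+C(1+x)^k\}\mathcal E$. Hence $\inf\mathcal E>0$, which proves the theorem.

**Part (a) of the corollary.** Consider one tail, with exponent $a$, and drop the sign. If $a$ is finite then $J(x)\ge cx^{1-a}$ for all $x\ge1$.

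- If $a<1$ then $\int_u^v\pi\,d\xi\le Cv^{1-a}$, so $\eta>0$.
- If $1<a<\infty$ then $\int_u^v\pi\,d\xi\le Cu^{1-a}$, so $\eta>0$.
- If $a=\infty$ then a positive denominator requires $u$ to lie in a bounded set, on which $J$ is bounded below. So $\eta>0$.
- If $a=1$ then $J$ is bounded while $\int_1^v\pi\,d\xi\to\infty$, so $\eta=0$.

Finally, $\pi$ is integrable exactly when both exponents exceed $1$.

**Part (b) of the corollary.** For $j\ge1$ let $x_j=2^jj!$, and let $\pi$ spread mass $N_j=(j!)^{k_0}$ uniformly over $[x_j,2x_j]$. Then $\pi$ is not integrable and $\eta_-=\infty$. Condition (5.1) holds for $k\ge k_0$ because $N_jx_j^{-k_0}=2^{-jk_0}$.

Suppose that $k=k_0$ and $x_j\le v\le x_{j+1}$. Then $\int_1^v\pi\,d\xi\le2N_j$, while $J(v)\ge c(x_j/x_{j+1})^kN_{j+1}=c2^{-k}N_j$. So $\eta_+>0$.

Suppose that $k>k_0$, and take $u=1$ and $v=j^{1/(2k)}x_j$ with $j$ large. Then $\int_1^v\pi\,d\xi\ge N_j$. The first $j$ intervals contribute $o(N_j)$ to $J(v)$, because $\omega(r)\to0$ as $r\to\infty$. The others contribute at most $C(v/x_{j+1})^kN_{j+1}\le Cj^{-1/2}N_j$. So $\eta_+=0$. ∎

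### 7.8 Proof of theorem 7

Mixing over $\theta$ cannot increase total variation distance, so $\Delta_{\rm pred}\le\Delta$.

For the other inequality, extend $M$ to $2n$ observations that are independent given $\theta$. Let $m_j$ be the marginal density of $j$ observations under $M$, and write $y_{i:l}$ for $(y_i,\dots,y_l)$. Take an exchangeable density $p$ for $y_{1:n+1}$ whose predictive discrepancy is $\epsilon$. Write its marginal density for $y_{1:n}$ as $hm_n$, which is possible because $0<m_n<\infty$ almost everywhere.

The function $h(y_{1:n})m_{n+1}$ is at $L^1$ distance $2\epsilon$ from $p$. By the symmetry of $p$ and $m_{n+1}$, so is $h(y_{2:n+1})m_{n+1}$. Hence $\int|h(y_{1:n})-h(y_{2:n+1})|\,dM\le4\epsilon$. Shifting the indices $n$ times gives
$$\int|h(y_{1:n})-h(y_{n+1:2n})|\,dM\le4n\epsilon.$$
Let $g(\theta)={\rm E}_\theta\,h(y_{n+1:2n})$, which is a probability density with respect to the improper prior. Jensen's inequality gives $\int|h(y_{1:n})-g(\theta)|\,dM\le4n\epsilon$, and (7.5) gives $\Delta\le4n\epsilon$. ∎
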